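\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\htau}{\hat\tau}
\newcommand{\htheta}{\hat\theta}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}

\title{Sharp Thresholds for Exact Minimax Weights \\ in Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when exact, rather than linearized, minimax weights estimate an average partial effect at the
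$\sqrt n$ rate in logit and probit models with Gaussian controls. Without a pilot estimator, the transition occurs at
$\log p=(2\pi/B)^{2/3}(\log n)^{1/3}$ for logit and at $\log p=(\log(1+B^{-2})\log n)^{1/2}$ for probit, where $p$ is the
dimension and $B$ bounds the norm of the coefficients. We also find the exponent of the risk beyond the transition.
In polynomial dimension, with a pilot whose error is $k$-sparse and of size $r$, the transition occurs at
$r^\ell\sqrt k=1$, where $\ell=\lceil\log n/\log p\rceil$.
\end{abstract}

\paragraph{Introduction}
Many estimators of treatment effects and average derivatives are weighted averages of outcomes or residuals, with weights
chosen to minimize worst-case mean squared error given the covariates
\citep{armstrong2018,athey2018,hirshberg2021,kallus2020}. \citet{hirshberg2018} bring this idea to average partial effects
in single-index models. They point out that the class of regression functions is then not convex and that the minimax
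weights would be hard to derive, so they solve a linearization of the minimax problem around a pilot estimate.

In this note, we ask what the exact minimax weights would achieve. Linearization needs a pilot and leaves a remainder that
is quadratic in the pilot's error. The exact weights balance the nonlinear model itself, so one might hope that they
tolerate a much worse pilot, or need none. After all, with a linear link, the least squares weights need no pilot and are
$\sqrt n$-consistent whenever $p=o(n)$.

We find that the pilot can be dropped up to a critical dimension that grows faster than every power of $\log n$ but more
slowly than every power of $n$. It is different for logit and probit, and we compute its logarithm with the sharp constant.
Past it, every choice of weights loses the $\sqrt n$ rate. In polynomial dimension, we find exactly how fast a pilot has to
converge, as a power of $n$, to restore that rate.

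We observe $n$ independent copies of $(X,Y)\in\RR^p\times\{0,1\}$, where $X=(T,Z)$ consists of a focal variable $T$ and
$d=p-1\ge1$ controls. The model is
\begin{equation}
\label{eq:model}
\E[Y\mid X=x]=m_\theta(x)=\Psi(x^\top\theta),\qquad Z\sim N(0,I_d),\qquad T\mid Z\sim N(\mu(Z),1).
\end{equation}
Here $\Psi$ is the logistic or the standard Gaussian distribution function, $\psi=\Psi'$, and confounding enters through
an unknown measurable function $\mu$ with $|\mu|\le1$. Writing $P_n$ for the sample average, the average partial effect
(APE) is $\tau=\E\,\partial_1m_\theta(X)=\theta_1\E\psi(X^\top\theta)$, and its sample version is
$\tau^*=P_n\partial_1m_\theta$.

\paragraph{Background: Minimax Weights and Non-Convexity}
A \emph{weighting estimator} has the form $\htau=c+P_n\gamma Y$, where $c\in\RR$ and $\gamma\in\RR^n$ are arbitrary
functions of $X_1,\dots,X_n$. Its conditional bias for $\tau^*$, and the value of the exact minimax problem over a
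set $\Theta$, are
\begin{equation}
\label{eq:minimax}
\begin{split}
F(\theta)&=c+P_n(\gamma m_\theta-\partial_1m_\theta),\\
R(\Theta)^2&=\min_{c,\gamma}\ \sup_{\theta\in\Theta}\Big\{F(\theta)^2+\frac1nP_n\gamma^2m_\theta(1-m_\theta)\Big\}.
\end{split}
\end{equation}
Given a deterministic pilot $\htheta\in\Theta$, the augmented estimator
$P_n\{\partial_1m_{\htheta}+\gamma(Y-m_{\htheta})\}$ is the weighting estimator with $F(\htheta)=0$. Imposing this constraint
increases $R(\Theta)$ by at most a factor of two.

In \eqref{eq:minimax}, the worst $\theta$ may depend on the realized covariates. To see whether our conclusions are due to
this pessimism, we also study the ordinary random-design risk
\begin{equation}
\label{eq:U}
U^2=\inf_{c(\cdot),\gamma(\cdot)}\ \sup_{|\mu|\le1}\ \sup_{\theta\in\Theta_B}\E(\htau-\tau)^2,
\qquad \Theta_B=\{\theta:\|\theta\|\le B\},
\end{equation}
where $B>0$ is fixed.

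Over convex classes, weighting estimators are nearly minimax among all estimators \citep{donoho1994}. Over non-convex
classes they need not be \citep{cai2004}. The basic way to bound $R$ is to evaluate the objective at the Riesz
representer, here $T-\mu(Z)$ \citep{powell1989,kallus2020}, which gives $R(\Theta_B)=O_P(\sqrt{p/n})$.
\citet{hirshberg2019} and \citet{hirshberg2021} refine this argument and obtain efficiency over fixed kernel and Donsker
classes. For generalized linear models of growing dimension, \citet{hirshberg2018} and \citet{meza2025} give sufficient
conditions for weights that balance a Taylor approximation. These results do not locate the point at which
\eqref{eq:minimax} or \eqref{eq:U} leaves the parametric rate.

The closest results in spirit concern neural networks. \citet{ghorbani2021} show that, in polynomial dimension, kernel
methods learn only the polynomial part of a target up to degree $\log n/\log p$. The same degree appears below. However,
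replacing the supremum in \eqref{eq:minimax} by an average over $\theta$, which produces a kernel method, leaves a value of
order $1/n$ in every dimension. Our thresholds come from the gap between the supremum and the average.

\paragraph{Exact Minimax Weights in Single-Index Models}
Let $h_m$ be the orthonormal Hermite polynomials, and expand $\Psi(bs)=\sum_ma_m(b)h_m(s)$. With $n$ weights, we can
balance all polynomials up to a degree $m\approx\log n/\log p$. What remains of $m_\theta$ has size about $|a_m(B)|$, for
$m$ odd, and taking the worst of all directions multiplies its imbalance by $\sqrt p$. This suggests
\begin{equation}
\label{eq:heuristic}
\sqrt n\,R(\Theta_B)\approx1+\sqrt p\,|a_m(B)|.
\end{equation}
Our first result makes this precise, and shows that the random-design risk behaves in the same way.

\begin{theo}
\label{theo:main}
In the model \eqref{eq:model}, define
\[
(\Lambda_n,\nu)=
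\begin{cases}
\big((2\pi/B)^{2/3}(\log n)^{1/3},\ 3/2\big)&\text{for logit},\\[2pt]
\big((\log(1+B^{-2})\log n)^{1/2},\ 2\big)&\text{for probit},
\end{cases}
\]
and suppose that $\log p/\Lambda_n\to t\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $t<1$, then $\sup_\mu\E R(\Theta_B)^2\le(1+o(1))/(4n)$ and $U=O(n^{-1/2})$.
\item[(b)] If $1<t<\infty$, then $\sqrt n\,U=p^{(1-t^{-\nu})/2+o(1)}$. When $\mu=0$, we also have
$\sqrt n\,R(\Theta_B)=p^{(1-t^{-\nu})/2+o_P(1)}$.
\item[(c)] If $t=\infty$, then $\log(\sqrt n\,U)/\Lambda_n\to\infty$. When $\mu=0$, the same holds in probability for
$R(\Theta_B)$.
\end{enumerate}
The upper bounds on $U$ are attained by the weights solving \eqref{eq:minimax}, which do not use $\mu$.
\end{theo}

The constant $1/4$ in (a) is the Cram\'er--Rao bound at $\theta=0$ and $\mu=0$. Above the threshold, very little
confounding is needed. If $\mu=0$ were known, the weights $\gamma=T$ would be unconditionally unbiased and
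$\sqrt n$-consistent in any dimension. Our lower bound on $U$ uses only designs with $|\mu|\le n^{-1/4}$, and no test based
on the covariates can distinguish their mixture from $\mu=0$.

The next proposition, which rests on standard arguments, shows that non-convexity is responsible. The convex hull of our
model is the random-coefficient model $m=\int m_\theta\,d\Pi(\theta)$, where $\Pi$ is any distribution on $\Theta_B$.

\begin{prop}
\label{prop:hull}
(a) If $p\le\sqrt n$, there is an estimator, nonlinear in $Y$, for which
$\sup_\mu\E\sup_{\theta\in\Theta_B}\E_\theta[(\htau-\tau^*)^2\mid X_1,\dots,X_n]=O(1/n)$.
(b) For any fixed $X_1,\dots,X_n$, the minimax root mean squared error for $P_n\partial_1m$ in the random-coefficient model,
over all estimators, is within universal constant factors of $R(\Theta_B)$.
\end{prop}

Thus Theorem \ref{theo:main} also gives the sharp threshold for \emph{all} estimators of the sample APE in
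random-coefficient logit and probit models, conditionally on the design.

We now reinstate the pilot. Like \citet{hirshberg2018}, we take it to be deterministic; a pilot fit on an independent sample
is covered by conditioning on that sample.

\begin{theo}
\label{theo:pilot}
Let $p=n^{\alpha+o(1)}$, $k=n^{\kappa+o(1)}\le p$ and $r=n^{-\beta+o(1)}$, where $\alpha,\beta>0$, $0<\kappa<1$, and
$1/\alpha$ is not an integer. Put $\ell=\lceil1/\alpha\rceil$. Suppose that $\|\htheta\|_0\le k/2$, that $\|\htheta\|$ is
bounded, and that the norm of $\htheta_{-1}=(\htheta_2,\dots,\htheta_p)$ is bounded away from zero. Let
\[
\Theta=\{\theta:\|\theta-\htheta\|_0\le k,\ \|\theta-\htheta\|\le r\}.
\]
\begin{enumerate}
\item[(a)] If $2\ell\beta>\kappa$, then $\sup_\mu\E R(\Theta)^2=O(1/n)$.
\item[(b)] If $2\ell\beta<\kappa$ and $\mu=0$, there is a $\delta>0$ such that $R(\Theta)\ge n^{-1/2+\delta}$ with
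probability tending to one.
\end{enumerate}
\end{theo}

The familiar requirement $r\ll n^{-1/4}$ is therefore replaced by $r\ll k^{-1/(2\ell)}$. At the usual sparse rate
$r=\sqrt{k\log(p)/n}$, this reads $\kappa<\ell/(\ell+1)$. When $\alpha>1$, we recover the sparsity exponent $1/2$ of
\citet{hirshberg2018}, which is also the barrier in linear models \citep{cai2017}; here exact weights do not improve the
exponent. When $1/2<\alpha<1$, they remain $\sqrt n$-consistent up to sparsity $n^{2/3}$, and no further.

Some limits of these results should be noted. The constants in $\Lambda_n$ rely on Gaussian controls. We do not treat the
boundary cases or the cost of solving \eqref{eq:minimax}. Theorem \ref{theo:pilot}(b) concerns the conditional worst case
over $\Theta$, and does not say that the error of any particular pilot is least favorable.

Our proofs borrow three ideas. The upper bounds use cross-fitted series regression, as in \citet{newey2018}, but control its
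bias uniformly in $\theta$. The lower bound in Theorem \ref{theo:main} hides a direction in the design, in the manner of
quiet planting \citep{krzakala2009}, and applies the second moment method \citep{ingster2003} to a posterior mean of the
regression function. The lower bound in Theorem \ref{theo:pilot} adapts the label-dependent perturbations that
\citet{bubeck2020} use to memorize data with two-layer networks.

\paragraph{Proof of Theorem \ref{theo:main}.}
Constants $C,c_0>0$ may change from line to line, but do not depend on $n$ or $\mu$. We write $A\lessapprox A'$ for
$A\le C(\log n)^CA'$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_q$ is the $L_q$ norm of a random
variable, and $\|f\|_n^2=P_nf^2$. Expectation under $\mu=0$ is $\E_0$. We use Gaussian hypercontractivity: a polynomial $v$ of
degree $m$ in Gaussian variables has $\|v\|_q\le q^{m/2}\|v\|_2$ for $q\ge2$ \citep[Chapter 5]{janson1997}.

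We first compute the Hermite coefficients. The characteristic function of $\psi$ is
$\hat\psi(\omega)=\pi\omega/\sinh(\pi\omega)$ for logit and $e^{-\omega^2/2}$ for probit. For $m\ge1$ and $g\sim N(0,1)$,
integration by parts and Fourier inversion give
\[
a_m(b)=\frac{b^m}{\sqrt{m!}}\,\E\psi^{(m-1)}(bg)
=\frac{b^m}{2\pi\sqrt{m!}}\int(\mathrm i\omega)^{m-1}\hat\psi(\omega)e^{-b^2\omega^2/2}\,d\omega .
\]
This vanishes for even $m$. For odd $m$, it gives $|a_m(b)|=c_m\E\hat\psi(\chi_m/b)$, where $\chi_m$ is a chi variable with
$m$ degrees of freedom and $c_m=2^{m/2-1}\Gamma(m/2)/(\pi\sqrt{m!})\asymp m^{-3/4}$. For probit the expectation is
$(1+b^{-2})^{-m/2}$. For logit, $\hat\psi(\omega)\asymp(1+\omega)e^{-\pi\omega}$ on $[0,\infty)$, and $\chi_m-\sqrt m$ is
sub-Gaussian uniformly in $m$. Hence, for fixed $b$ and odd $m\to\infty$,
\begin{equation}
\label{eq:hermite}
\log|a_m(b)|=O(\log m)-
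\begin{cases}\pi\sqrt m/b&\text{for logit},\\ (m/2)\log(1+b^{-2})&\text{for probit}.\end{cases}
\end{equation}
By the definition of $\Lambda_n$, for both links and any fixed $y>0$,
\begin{equation}
\label{eq:scale}
m\sim y\log(n)/\Lambda_n,\ \ m\text{ odd}\quad\Longrightarrow\quad\log|a_m(B)|\sim-y^{\nu-1}\Lambda_n/2 .
\end{equation}

Next, we show that a subspace of dimension $n^{1-\eps}$ can be balanced at almost no cost. Let
$\cA f=(T-\mu(Z))f-\partial_1f$. Then $\E\cA f=0$ whenever $f$ is smooth and $f$ and $\partial_1f$ grow at most polynomially,
as is the case for all functions to which we apply $\cA$.

\begin{lemm}
\label{lemm:upper}
Fix $\eps>0$. Let $\cV$ be a space of functions of dimension $D\le n^{1-\eps}$ such that, uniformly over $v\in\cV$ and $\mu$,
\begin{equation}
\label{eq:V}
\|\cA v\|_2\lessapprox\|v\|_2,\qquad \|v\|_q+\|\cA v\|_q\le n^{o(1)}\|v\|_2\ \text{ for each fixed }q.
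\end{equation}
Let $\Theta$ lie in a ball of fixed radius about zero, and let $\cN\subset\Theta$ be a finite $(np)^{-2}$-net. For
$\theta\in\cN$, write $m_\theta=v_\theta+\rho_\theta$ with $v_\theta\in\cV$. Then
\[
\big(\E R(\Theta)^2\big)^{1/2}\le\frac{1+o(1)}{2\sqrt n}+C(\log n)^C\big(\cG(\rho)+\cG(\cA\rho)\big),
\]
where $\cG(f)^2=\E\max_{\theta\in\cN}(n^{-1}\sum_ig_if_\theta(X_i))^2$ for independent standard Gaussian $g_i$.
\end{lemm}

\begin{proof}
Let $\phi$ be the vector of an orthonormal basis of $\cV$. Bounding a maximum by an $\ell_q$ sum, with $q$ arbitrarily large,
we get from \eqref{eq:V} that
\begin{equation}
\label{eq:envelope}
\E\max_{i\le n}\big(\|\phi(X_i)\|^2+\|\cA\phi(X_i)\|^2\big)\le n^{1-\eps+o(1)} .
\end{equation}
Split the sample in half and write $P_n=P_n'+P_n''$, with both partial sums normalized by $n$. Put
$G'=P_n'\phi\phi^\top$ and $w'=P_n'\cA\phi$, and define $G''$ and $w''$ likewise.

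We use two facts about independent positive semidefinite $D\times D$ matrices $M_i$. First, if $\|M_i\|\le b$ and
$\sum\E M_i\succeq2I/5$, then $\sum M_i\succeq I/3$ with probability at least $1-De^{-c_0/b}$ \citep{tropp2012}. Second,
$\E\|\sum M_i\|\le2\|\sum\E M_i\|+C\log(2D)\,\E\max\|M_i\|$ \citep{tropp2016}.

The event $\|\phi\|^2>n^{1-\eps/2}$ has probability at most $n^{-\eps/2}$. By \eqref{eq:V} with $q=4$, deleting it changes
$\E\phi\phi^\top=I$ by $o(1)$ in operator norm. By the first fact, the event $\mathcal E$ that $G',G''\succeq I/3$ and
$\max_i\|X_i\|\le np$ has probability $1-o(1/n)$. Since $R(\Theta)\le C$ always, we may work on $\mathcal E$. The second fact
and \eqref{eq:envelope} show that $\Omega=P_n''(\cA\phi)(\cA\phi)^\top$ satisfies $\E\|\Omega\|\lessapprox1$.

It suffices to exhibit one good choice of weights, and this choice may depend on $\mu$. Take $c=0$ and
\[
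\gamma_i=T_i-\mu(Z_i)-\phi(X_i)^\top(G')^{-1}w''
\]
on the first half, exchanging the two halves for the remaining $i$. The last term has squared empirical norm at most
$3(\|w'\|^2+\|w''\|^2)$, whose mean is $\lessapprox D/n$. So $\E[\|\gamma\|_n^2;\mathcal E]\le1+o(1)$, and the variance term
in \eqref{eq:minimax} is at most $\|\gamma\|_n^2/(4n)$. Moreover, $F$ is $Cnp(1+\|\gamma\|_n)$-Lipschitz on $\Theta$, so it is
enough to bound $F$ on $\cN$. The contribution of $v_\theta$ cancels exactly, leaving
\[
F(\theta)=P_n\cA\rho_\theta-(w'')^\top(G')^{-1}P_n'\phi\rho_\theta-(w')^\top(G'')^{-1}P_n''\phi\rho_\theta .
\]

By symmetrization, the maximum of the first term has $L_2$ norm at most $C\cG(\cA\rho)$. For the second, condition on a first
half with $G'\succeq I/3$ and symmetrize over the second half, which replaces $w''$ by $P_n''g\cA\phi$. For any function
$\rho$, the least squares coefficient $b(\rho)=(G')^{-1}P_n'\phi\rho$ satisfies
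$\|b(\rho)\|^2\le3b(\rho)^\top G'b(\rho)\le3P_n'\rho^2$. Given the covariates, it follows that
\[
\operatorname{Var}\big(b(\rho)^\top P_n''g\cA\phi\big)\le3\|\Omega\|\operatorname{Var}(P_n'g\rho).
\]
Both Gaussian processes are linear in $\rho$, so their covariance matrices are ordered. Jensen's inequality then orders their
expected squared maxima. As $\Omega$ is independent of the first half, the mean squared maximum of the second term is at most
$C\,\E\|\Omega\|\,\cG(\rho)^2$. The third term is symmetric.
\end{proof}

The second condition in \eqref{eq:V} can be checked at $\mu=0$. Suppose that
$\|v\|_q+\|\partial_1v\|_q\le A_q\|v\|_2$ for all $q$ when $\mu=0$. H\"older's inequality then gives
$\|v\|_2\le A_4^2\|v\|_1$ under that law. The likelihood ratio of one covariate vector under $\mu$ against $0$, and its
inverse, have moments of each order bounded uniformly in $\mu$. By Cauchy--Schwarz, under any $\mu$,
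\begin{equation}
\label{eq:transfer}
\|v\|_q+\|\cA v\|_q\le C_qA_{4q}A_4^2\|v\|_2 .
\end{equation}

We can now prove the upper bounds. We only use $\log p\le(t+o(1))\Lambda_n$, so we may assume $0<t<\infty$. Let $\cV$ consist
of the polynomials of degree at most $\ell=\lfloor(1-2\eps)\log(n)/(t\Lambda_n)\rfloor$, so that
$D\le(p+1)^\ell\le n^{1-\eps}$. Given $Z$, the operator $\cA$ maps $h_m(T-\mu)$ to $\sqrt{m+1}\,h_{m+1}(T-\mu)$, whence
$\|\cA v\|_2\le\sqrt{\ell+1}\,\|v\|_2$. Since $\ell=o(\log n)$, hypercontractivity and \eqref{eq:transfer} give the rest of
\eqref{eq:V}.

Fix $b>B$ and set
\[
\rho_\theta(x)=\sum_{m>\ell}a_m(b)h_m(x^\top\theta/b),\qquad \eta=\sum_{m>\ell}\sqrt m\,|a_m(b)| .
\]
Cram\'er's inequality $|h_m(s)|\le1.09\,e^{s^2/4}$ \citep[22.14.17]{abramowitz1964} and the identity
$h_m'=\sqrt m\,h_{m-1}$ give
\[
|\rho_\theta|+|\cA\rho_\theta|\le C\eta\,(1+|T|)\exp\{(X^\top\theta)^2/(4b^2)\}.
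\]
Now $X^\top\theta$ is the sum of a bounded variable and a centered Gaussian of variance at most $B^2<b^2$. Thus
$\|\rho_\theta\|_2+\|\cA\rho_\theta\|_2\le C\eta$. In particular $\|v_\theta\|_2\le C$, so we also have
$|\rho_\theta|+|\cA\rho_\theta|\le C(1+|T|+\|\phi\|+\|\cA\phi\|)$.

For independent centered vectors $\xi_i\in\RR^M$, the main inequality of \citet{tropp2016}, applied to diagonal matrices, says that
\[
\E\max_j\Big(\sum_i\xi_{ij}\Big)^2\le C\log(2M)\max_j\sum_i\E\xi_{ij}^2+C\log^2(2M)\,\E\max_{i,j}\xi_{ij}^2 .
\]
We can take $\log|\cN|\lessapprox p=n^{o(1)}$. With \eqref{eq:envelope}, this yields
$\cG(\rho)+\cG(\cA\rho)\lessapprox\eta\sqrt{p/n}+n^{-(1+\eps)/2+o(1)}$. Given $\delta>0$, we can by \eqref{eq:hermite} and
\eqref{eq:scale} choose $\eps$ and $b-B$ so small that $\log\eta\le-(t^{1-\nu}-\delta)\Lambda_n/2$ for large $n$. Because
$\log\log n=o(\Lambda_n)$, Lemma \ref{lemm:upper} gives
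\[
\sup_\mu\big(n\E R(\Theta_B)^2\big)^{1/2}\le\tfrac12+o(1)+\exp\{(t-t^{1-\nu}+2\delta)\Lambda_n/2\}.
\]
Since $\E(\tau^*-\tau)^2\le C/n$, this proves (a) and the upper bounds in (b).

We turn to the lower bounds, with $1<t<\infty$, and begin by constructing the designs. Fix a small $\eps>0$, and let $L$ be
the least odd integer above $(1+2\eps)\log n/\log d$. Then $L\to\infty$ and $L=o(\log n)$, while $d=n^{o(1)}$ exceeds every
power of $\log n$. The spherical harmonics of degree $L$ on $S^{d-1}$ have dimension $N\sim d^L/L!$, so $N\ge n^{1+\eps}$ for
large $n$.

Let $Q$ be the corresponding Gegenbauer polynomial with $Q(1)=1$, and put $\bar Q=\sqrt N\,Q$. Let $u,u'$ be independent and
uniform on $S^{d-1}$, and put $s=u^\top u'$. We use the following classical facts \citep[Chapter 2]{atkinson2012}. The
polynomial $Q$ is odd, and $NQ(u^\top u')$ is the kernel of the orthogonal projection onto the harmonics of degree $L$; in
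particular, $\E Q(s)^2=1/N$. The function $H(z)=\|z\|^L\bar Q(z_1/\|z\|)$ is a homogeneous harmonic polynomial. Finally,
\begin{equation}
\label{eq:laplace}
Q(s)=\E_V\big(s+\mathrm i\sqrt{1-s^2}\,V\big)^L,
\end{equation}
where $V$ is a coordinate of a uniform point on $S^{d-2}$; in particular, $|Q|\le1$.

Let $\lambda^2=d^{1-3\eps}/n$, so that $\lambda=n^{-1/2+o(1)}$, and define
\[
\tilde\mu_u(z)=\lambda\bar Q(u^\top z/\|z\|),\qquad \mu_u=\tilde\mu_u1\{|\tilde\mu_u|\le n^{-1/4}\},\qquad
f_u(z)=\Psi(Bu^\top z)-\tfrac12 .
\]
Hypercontractivity for $H$, together with the independence of $\|Z\|$ and $Z/\|Z\|$, gives
$\|\tilde\mu_u\|_q\le\lambda q^{L/2}=n^{-1/2+o(1)}$ for each fixed $q$. Consequently
$\|\mu_u-\tilde\mu_u\|_2=O(n^{-10})$. The likelihood ratio of the covariates under $\mu_u$ against $\mu=0$ is
$\cL_u=\prod_il_u(X_i)$, where $l_u=\exp(\mu_uT-\mu_u^2/2)$. Set
\[
\bar\cL=\E_u\cL_u,\qquad W_i=\E_u[\cL_uf_u(Z_i)],\qquad \bar a(y)=\E_u[\bar Q(u_1)\Psi(Byu_1)],\qquad a_*=\bar a(\sqrt d).
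\]
The core of the argument is the claim that
\begin{equation}
\label{eq:claim}
\E_0\bar\cL^2=1+o(1),\qquad \E_0(W_i-\lambda a_*T_i)^2=o(1/n).
\end{equation}
It says that a mixture of regression functions that do not involve $T$ looks, on the sample, like a multiple of $T$.

To prove \eqref{eq:claim}, let $\Delta(s)=\E_0l_ul_{u'}-1=\E_Ze^{\mu_u\mu_{u'}}-1$, which depends only on $s$ by rotation
invariance. Separating $\sinh$ from $\cosh$, we get, uniformly in $s$,
\begin{equation}
\label{eq:Delta}
\Delta(s)=\lambda^2Q(s)+\Delta_e(s)+O(n^{-3+o(1)}),
\end{equation}
where $\Delta_e(s)=\E_Z\cosh(\mu_u\mu_{u'})-1$ is even in $s$ and is $O(n^{-2+o(1)})$. Thus
$\E\Delta^2\le C\lambda^4/N+n^{-4+o(1)}=o(n^{-3})$.

If $|s|\le d^{-\eps}$, then \eqref{eq:laplace} gives $|Q(s)|\le(2d^{-2\eps})^{L/2}+\PP(|V|>d^{-\eps})\le1/d$ for large $n$, and
so $n|\Delta|\le1$. The event $|s|>d^{-\eps}$ has probability at most $2\exp(-d^{1-2\eps}/2)$, and on it we still have
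$n|\Delta|\le d^{1-3\eps}+1$. It follows that, for $j\in\{n-1,n\}$,
\begin{equation}
\label{eq:binomial}
\E\big|(1+\Delta)^j-1-j\Delta\big|\le\E\big[(n\Delta)^2e^{n|\Delta|}\big]=o(1/n).
\end{equation}
As $\E_0\bar\cL^2=\E(1+\Delta)^n$, the first half of \eqref{eq:claim} follows.

For the second half, let $\bar W_i=\E_0[W_i\mid X_i]=\E_u[l_u(X_i)f_u(Z_i)]$. Define
$J(s)=\E_Z[e^{\mu_u\mu_{u'}}f_uf_{u'}]$ and $J_0(s)=\E_Z[f_uf_{u'}]$. These are bounded, and $|J-J_0|\le n^{-1+o(1)}$.
Using \eqref{eq:binomial} and $\E|\Delta|=o(n^{-3/2})$,
\[
\E_0(W_i-\bar W_i)^2=\E\big[J\cdot\big((1+\Delta)^{n-1}-1\big)\big]=(n-1)\E[J_0\Delta]+o(1/n).
\]
The function $J_0$ is odd, so $\E[J_0\Delta_e]=0$. The projection property, applied to $u\mapsto f_u(z)$, gives
$0\le\E[J_0Q]\le1/N$. By \eqref{eq:Delta}, the display is at most $n\lambda^2/N+o(1/n)=o(1/n)$.

Next, $\E_uf_u(z)=0$, and $\E_0(l_u-1-\mu_uT)^2=\E_Z(e^{\mu_u^2}-1-\mu_u^2)\le n^{-2+o(1)}$. So $\bar W_i$ is within
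$n^{-1+o(1)}$ of $\lambda\bar a(\|Z_i\|)T_i$ in $L_2$. By Cauchy--Schwarz, $\bar a$ is $Cd^{-1/2}$-Lipschitz, and
$\E(\|Z\|-\sqrt d)^2\le C$. Replacing $\bar a(\|Z_i\|)$ by $a_*$ therefore costs $C\lambda d^{-1/2}=o(n^{-1/2})$. This proves
\eqref{eq:claim}.

We still need the size of $a_*$. Being homogeneous and harmonic, $H$ lies in the $L$-th Hermite space, and
$\partial_1^LH=L!\sqrt N$. Computing $\E[\Psi(BZ_1)H(Z)]$, where $Z_1$ is the first coordinate of $Z$, in polar coordinates
and then in the Hermite basis, we find that
\[
\E\|Z\|^L\cdot\E\,\bar a(\chi_{d+L})=a_L(B)\sqrt{L!\,N}.
\]
Because $L^2=o(d)$, we have $\E\|Z\|^L\sim d^{L/2}\sim\sqrt{L!\,N}$ and $\E|\chi_{d+L}-\sqrt d|\le C$. Hence
$a_*=(1+o(1))a_L(B)+O(d^{-1/2})$. Since $t>1$, \eqref{eq:scale} shows that the first term dominates for small $\eps$, and that
\begin{equation}
\label{eq:signal}
\sqrt n\,\lambda|a_*|=p^{\{1-3\eps-(1+2\eps)^{\nu-1}t^{-\nu}\}/2+o(1)} .
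\end{equation}

It remains to show that $R(\Theta_B)$ and $U$ are at least of order $\lambda|a_*|$. Let $\theta_u=(0,Bu)$. For any weights,
$F(\theta_u)-F(0)=P_n\gamma f_u$. Multiplying by $\cL_u$ and averaging over $u$ gives
\begin{equation}
\label{eq:key}
\lambda a_*P_n\gamma T=\E_u[\cL_uF(\theta_u)]-\bar\cL F(0)-P_n\gamma(W-\lambda a_*T).
\end{equation}
Good weights must also have $P_n\gamma T$ close to one. Indeed, $\psi'(0)=0$, so with $y=n^{-1/6}$,
\begin{equation}
\label{eq:first}
\Big|\frac{F(ye_1)-F(0)}{y}-\psi(0)(P_n\gamma T-1)\Big|\le Cy^2\big(\|\gamma\|_n\|T^3\|_n+P_nT^2\big).
\end{equation}

Take $\mu=0$ and weights attaining $R=R(\Theta_B)$. We may restrict attention to the event $R\le n^{-1/4}$, since
$\lambda|a_*|$ is smaller than this. We have $|F|\le R$ on $\Theta_B$, and the variance at $\theta=0$ gives
$\|\gamma\|_n\le2\sqrt n\,R$. Then \eqref{eq:first} shows that $P_n\gamma T=1+o_P(1)$, and \eqref{eq:claim} and
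\eqref{eq:key} show that $\lambda|a_*|\le(2+o_P(1))R$.

Now take any weighting rule whose worst-case root mean squared error in \eqref{eq:U} is $U'\le n^{-1/4}$. Considering
$\mu=0$, we get $\E_0F(0)^2\le U'^2$, $\E_0\|\gamma\|_n^2\le4nU'^2$ and $|\E_0F(ye_1)|\le U'$. Considering the pair
$(\mu_u,\theta_u)$, we get $|\E_0[\cL_uF(\theta_u)]|\le U'$. Taking expectations in \eqref{eq:first} gives
$\E_0P_n\gamma T\to1$. Taking expectations in \eqref{eq:key}, and using Cauchy--Schwarz and \eqref{eq:claim}, gives
$\lambda|a_*|\le(2+o(1))U'$. In view of \eqref{eq:signal}, letting $\eps\to0$ completes (b).

This argument is unchanged if the weights also depend on further independent controls, on which $\mu_u$ and $m_{\theta_u}$ do
not depend. Applying it to the first $\lfloor e^{t\Lambda_n}\rfloor$ controls, with $t$ arbitrarily large, proves (c). \qed

\paragraph{Proof of Proposition \ref{prop:hull}.}
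For (a), note that $X$ is a standard Gaussian vector plus the bounded vector $\mu(Z)e_1$. For unit $v$, we have
$\E(X^\top v)^2\ge v_1^2+(\|v_{-1}\|-|v_1|)_+^2\ge c_0$. With probability $1-o(1/n)$, therefore,
\[
P_n(X^\top v)^2\ge c_0\quad\text{and}\quad P_n|X^\top v|^3\le C\qquad\text{for all unit }v.
\]
The first bound is the operator-norm consistency of a sub-Gaussian second moment matrix when $p=o(n)$
\citep[Theorem 5.39]{vershynin2012}. The second follows from Gaussian concentration and Chevet's inequality, by which an
$n\times p$ standard Gaussian matrix has expected $\ell_2\to\ell_3$ norm at most $C(n^{1/3}+\sqrt p)$
\citep[Section 8.7]{vershynin2018}. Off this event, we report zero.

On the event, $P_n(X^\top v)^21\{|X^\top\theta|>y\}\le CB/y$ for $\theta\in\Theta_B$. Taking $y$ large, we see that
$M(\theta)=P_nXm_\theta$ has $\nabla M\succeq c_0I$ on $\Theta_B$. Also, $\nabla M$ and $\nabla\tau^*$ are bounded and
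Lipschitz there. Let $\xi=P_nX(Y-m_\theta)$, and let $\tilde\theta$ minimize $\|M(\cdot)-P_nXY\|$ over $\Theta_B$, so that
$\|\tilde\theta-\theta\|\le C\|\xi\|$. With $b=(\nabla M)^{-1}\nabla\tau^*$, the one-step estimator satisfies
\[
\tau^*(\tilde\theta)+b(\tilde\theta)^\top\big(P_nXY-M(\tilde\theta)\big)=\tau^*(\theta)+b(\theta)^\top\xi+O(\|\xi\|^2).
\]
Given the covariates, $\E(b(\theta)^\top\xi)^2\le C/n$ and $\E\|\xi\|^4\le C(p/n)^2\le C/n$, uniformly in $\theta$.

For (b), the bias of a weighting estimator at a mixture is $\int F\,d\Pi$, and its variance is at most its variance at
$\theta=0$. This gives the upper bound $\sqrt2R(\Theta_B)$. Conversely, as $f=m-1/2$ ranges over the random-coefficient model,
the vector $(f(X_1),\dots,f(X_n),P_n\partial_1f)$ ranges over a compact, convex and symmetric set. Following
\citet{donoho1994}, we take $c=-P_n\gamma/2$ and apply the minimax theorem:
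\[
R(\Theta_B)\le\inf_\gamma\sup_f\Big\{P_n(\partial_1f-\gamma f)+\frac{\|\gamma\|_n}{\sqrt n}\Big\}
=\max\{P_n\partial_1f:\|f\|_n\le n^{-1/2}\}.
\]
For a maximizer $f$, the functions $1/2\pm f/4$ belong to the model and take values in $[3/8,5/8]$. The Kullback--Leibler
divergence between the two laws of the outcomes is at most $16/15$, while the estimands differ by at least $R(\Theta_B)/2$.
Le Cam's two-point bound finishes the proof. \qed

\paragraph{Proof of Theorem \ref{theo:pilot}.}
Write $S=X^\top\htheta$. For (a), we apply Lemma \ref{lemm:upper} to the span $\cV$ of the functions $\Psi^{(m)}(S)v(X)$ with
$m<\ell$ and $v$ a polynomial of degree less than $\ell$. Its dimension is at most $\ell(p+1)^{\ell-1}\le n^{1-\eps}$ for some
$\eps>0$.

To check \eqref{eq:V}, fix a basis $(b_j)$ of the span of $\{y^i\Psi^{(m)}(y):i,m<\ell\}$. Each $v\in\cV$ equals
$\sum_jb_j(S)v_j(X^\perp)$, where $X^\perp$ is the component of $X$ orthogonal to $\htheta$ and the $v_j$ are polynomials of
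degree less than $\ell$. When $\mu=0$, $X^\perp$ is independent of $S$. The Gram matrix of the $b_j(S)$ is uniformly positive
definite, because $\|\htheta\|$ stays in a compact subset of $(0,\infty)$. So $\|v\|_2^2\asymp\sum_j\|v_j\|_2^2$, and
hypercontractivity gives $\|v\|_q+\|\partial_1v\|_q\le C_q\|v\|_2$. Both parts of \eqref{eq:V} now follow from
\eqref{eq:transfer}.

For $\theta=\htheta+ru$, let $\rho_\theta$ be the remainder of the Taylor expansion of $\Psi(S+rX^\top u)$ about $S$ to order
$\ell-1$. Then
\[
|\rho_\theta|+|\cA\rho_\theta|\le Cr^\ell(1+|T|)(1+|X^\top u|)^\ell,
\]
and we can take $\log|\cN|\lessapprox k$. By the Gaussian maximal inequality, the observations with $|X_i^\top u|\le\log n$
contribute $\lessapprox r^\ell\sqrt{k/n}$ to $\cG(\rho)+\cG(\cA\rho)$.

For the other observations, let $M$ be the maximum over the net of $\sum_i(X_i^\top u)^21\{|X_i^\top u|>\log n\}$. Each
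summand $y$ has $\E e^{y/8}\le1+1/n$, so $\E e^{M/8}\le e|\cN|$ and $\|M\|_q\lessapprox k$ for each fixed $q$. With
$\ell'=\max(\ell,2)$, their total is at most $Cn^{-1}r^\ell M^{\ell'/2}\max_i|g_i|(1+|T_i|)$. Since $k^{\ell'-1}\le n$, this
too has $L_2$ norm $\lessapprox r^\ell\sqrt{k/n}$. As $r^\ell\sqrt k$ is polynomially small, (a) follows.

For (b), fix a small $\delta>0$ and suppose that weights attaining $R(\Theta)$ have $R(\Theta)\le n^{-1/2+\delta}$. We derive a
contradiction on events that do not depend on the weights and whose probability tends to one. Both links satisfy
$\psi^2\le C\Psi(1-\Psi)$, so the variance at $\htheta$ gives $\|\gamma\psi(S)\|_n\le Cn^\delta$. As
$\max_i|S_i|\le C\sqrt{\log n}$, it also gives $\|\gamma\|_n\le n^C$.

Call $v$ \emph{flat} if $\|v\|\le1$ and $\max_i|X_i^\top v|\le1$. If $v$ is flat and $k$-sparse, the function
$y\mapsto F(\htheta+yrv)$ is bounded by $n^{-1/2+\delta}$ on $[-1,1]$. Since $r$ is polynomially small, it is within $1/n$ of
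its Taylor polynomial of a large fixed degree. All norms on polynomials of that degree are equivalent, so
\begin{equation}
\label{eq:derivative}
\big|\nabla^mF(\htheta)[v,\dots,v]\big|\le Cr^{-m}n^{-1/2+\delta},\qquad 1\le m\le\ell .
\end{equation}

We first use this with $m=1$. Let $\bar v$ be the normalized projection of $e_1$ onto the orthogonal complement of $\htheta$,
and put $V_i=X_i^\top\bar v$. Then $\bar v$ is $k$-sparse, $\bar v/\log n$ is flat, and
$\bar v_1=\|\htheta_{-1}\|/\|\htheta\|\ge c_0$. We have
\[
\nabla F(\htheta)[\bar v]=P_n\gamma\psi(S)V-\htheta_1P_n\psi'(S)V-\bar v_1P_n\psi(S).
\]
As $\beta<1/2$, the left side tends to zero for small $\delta$. As $V$ is centered and independent of $S$, we conclude that
$P_n\gamma\psi(S)V\ge c_0$.

We next pass to the derivative of order $\ell$. For directions whose first coordinate is zero,
\[
\nabla^\ell F(\htheta)[v^{(1)},\dots,v^{(\ell)}]=P_n\,w\prod_{m\le\ell}X^\top v^{(m)},\qquad
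w=\gamma\Psi^{(\ell)}(S)-\htheta_1\Psi^{(\ell+1)}(S).
\]
The function $\zeta=\Psi^{(\ell)}/\psi$ is a nonzero polynomial for probit. For logit, it is a polynomial in $\Psi$ whose
absolute value tends to one at $\pm\infty$. In both cases it has finitely many real zeros, each of finite order, so
$\PP(|\zeta(S)|\le\eta)\le C\eta^{c_1}$ for some $c_1>0$. Take $\eta=n^{-3\delta/c_1}$ and
$\tilde V=V1\{|\zeta(S)|>\eta\}/\zeta(S)$. Then
\begin{align*}
\big|P_nw\tilde V-P_n\gamma\psi(S)V\big|
&\le Cn^\delta\big\|V1\{|\zeta(S)|\le\eta\}\big\|_n+C\big|P_n\Psi^{(\ell+1)}(S)\tilde V\big|\\
&=O_P\big(n^{-\delta/2}+\eta^{-1}n^{-1/2}\big),
\end{align*}
and so $P_nw\tilde V\ge c_0$ for small $\delta$.

Finally, we use this correlation to find flat directions that violate \eqref{eq:derivative}. Let
$k'=\lfloor k/(4\ell)\rfloor$ and $p'=k'\lfloor p/k\rfloor\asymp p$. Choose $\ell$ disjoint blocks of $p'$ coordinates that
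avoid the first coordinate and the support of $\htheta$. Let $\phi_i\in\RR^N$ be the tensor product of the $\ell$ corresponding
blocks of $X_i$, where now $N=(p')^\ell\ge n^{1+\eps}$ for some $\eps>0$. Let $K=(\phi_i^\top\phi_{i'}/N)_{i,i'\le n}$.

Theorem 5.62 of \citet{vershynin2012} states that the Gram matrix $\bar K$ of $n\le N$ independent random unit vectors with
second moment matrix $I/N$ satisfies
\[
\E\|\bar K-I\|\le C\Big(\log n\cdot\E\max_i\sum_{i'\ne i}\bar K_{ii'}^2\Big)^{1/2}.
\]
This applies to the vectors $\phi_i/\|\phi_i\|$. Each off-diagonal entry is a product of $\ell$ inner products of independent
uniform unit vectors in $\RR^{p'}$, so the bound is $\lessapprox\sqrt{n/N}$. Since $\|\phi_i\|^2/N\to1$ uniformly in $i$, we
have $K\succeq I/2$ with probability tending to one.

Given $S$ and the blocks, the $V_i$ are independent standard Gaussians. So $\xi=K^{-1}\tilde V$ is conditionally a centered
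Gaussian vector with covariance at most $4\eta^{-2}I$. Partition the last block into cells of size $k'$, and write $X_{iJ}$ for
$X_i$ with the entries outside a cell $J$ set to zero. For $A=(j_1,\dots,j_{\ell-1})$, consisting of one coordinate from each
of the other blocks, define
\[
v_{A,J}=\sum_i\xi_iX_{ij_1}\cdots X_{ij_{\ell-1}}X_{iJ}.
\]
There are $N/k'$ such pairs $(A,J)$, and
\begin{equation}
\label{eq:sum}
\sum_{A,J}\nabla^\ell F(\htheta)[e_{j_1},\dots,e_{j_{\ell-1}},v_{A,J}]=\frac Nn\,w^\top K\xi=N\,P_nw\tilde V\ge c_0N .
\end{equation}

By union bounds over polynomially many events, all entries satisfy $|X_{ij}|\lessapprox1$, and
$|X_{iJ}^\top X_{i'J}|\lessapprox\sqrt k$ for $i\ne i'$. Hence each coordinate of $v_{A,J}$ has conditional variance
$\lessapprox n/\eta^2$, and each $X_i^\top v_{A,J}$ has conditional variance $\lessapprox(nk+k^2)/\eta^2\le2nk/\eta^2$. Another
union bound shows that all the vectors $e_j$ and $\eta v_{A,J}/\sqrt{nk}$ become flat after division by $(\log n)^C$.

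A signed average of $\ell$ flat $k'$-sparse vectors is flat and $k$-sparse. Polarization of \eqref{eq:derivative} therefore
shows that every term of \eqref{eq:sum} is $\lessapprox r^{-\ell}\sqrt k\,n^\delta/\eta$ in absolute value. Summing, we obtain
$r^\ell\sqrt k\lessapprox n^{\delta(1+3/c_1)}$. For small $\delta$, this contradicts $2\ell\beta<\kappa$. \qed

\end{document}
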